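# Optimal data augmentation for log-concave distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network inherits the generalization bound of its distillation if the two agree on augmented data, and if the augmentation distribution covers the true one with a small density ratio. This paper determines how small that ratio can be made from $n$ samples in $\mathbb R^d$, when $n$ is subexponential in $d$. Over all log-concave distributions, the optimal log-ratio is $d/\ln n$, up to factors polylogarithmic in $d$. Over well-conditioned log-concave distributions it is $d(\ln d/\ln n)^2$, up to constants. The same rates are minimax for density estimation in KL divergence. In particular, for the well-conditioned class, $\exp(\Theta(\sqrt d\ln d))$ samples are necessary and sufficient for a bounded ratio, and also for learning in total variation. The upper bounds follow from a compression theorem: a log-concave distribution is nearly determined by the low-degree Hermite coefficients of its optimal transport map from a Gaussian.

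## 1 Overview and main results

Hsu, Ji, Telgarsky, and Wang (2021) showed that a complicated predictor $f$ can borrow the generalization bound of a simple predictor $g$ distilled from it. Their bound measures the disagreement of $f$ and $g$ under an *augmentation distribution* $\nu_n$, built from the $n$ training inputs. It then multiplies this disagreement by $\|d\mu/d\nu_n\|_\infty$, where $\mu$ is the true input distribution. Their construction of $\nu_n$ is a kernel density estimate, whose error term $n^{-\alpha/(2\alpha+d)}$ is not small until $n$ is exponential in $d$. Bazinet et al. (2026) avoid the ratio by using fresh unlabeled data.

This leaves open whether good augmentation can be built from the training set in high dimension. Log-concave distributions are a natural test case, as they form a nonparametric, affine-invariant class containing the uniform distribution on every convex body. Their estimation is well understood for fixed $d$ (Kim and Samworth, 2016; Diakonikolas et al., 2017; Kur et al., 2019). For subexponential $n$, constant error is impossible (Kur et al., 2019, improving on Goyal and Rademacher, 2009). On the other hand, fitting a Gaussian gives KL divergence $O(d)$, by the slicing theorem (Bobkov and Madiman, 2011; Klartag and Lehec, 2025). No $o(d)$ guarantee appears to have been known in this regime.

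This work finds the trade-off between sample size and density ratio. It has three parts.

- For **all log-concave distributions**, the optimal log-ratio is $d/\ln n$ up to polylogarithmic factors (Theorem 1.2). Quasi-polynomially many samples therefore improve on the Gaussian fit, and $\exp(d^\alpha)$ samples give $d^{1-\alpha+o(1)}$.

- For **well-conditioned log-concave distributions**, the optimal log-ratio is $d(\ln d/\ln n)^2$ up to constants (Theorem 1.3). This class can be learned from $\exp(O(\sqrt d\ln d))$ samples. With polynomially many samples, however, every scheme has ratio $e^{\Omega(d)}$.

- Both upper bounds come from a **compression theorem for distributions** (Theorem 1.4). Its proof includes a moment bound for the Jacobian of the optimal transport map onto a log-concave distribution (Lemma 3.1).

Section 2 collects consequences, Section 3 sketches the analysis, and the appendices contain complete proofs.

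### 1.1 An abstract bound via density ratios

An *augmentation scheme* is any procedure, possibly randomized, which maps iid samples $(x_i)_{i=1}^n$ from $\mu$ to a distribution $\nu_n$ on $\mathbb R^d$. Its quality is measured by the density ratio with slack $\delta$,
$$
\rho_\delta(\mu\|\nu):=\inf\{\rho\ge0:\ \mu(A)\le\rho\,\nu(A)+\delta\ \text{ for all measurable }A\}.
$$
The choice $\delta=0$ gives $\|d\mu/d\nu\|_\infty$. To see why slack is appropriate, attach to the unit ball a cone with apex at distance $2$, in a random direction. The cone has exponentially small mass, so the sample misses it, yet covering all such cones costs a factor $e^{\Omega(d)}$.

Upper bounds will be stated for the KL divergence, and lower bounds for the Bhattacharyya distance $\mathrm{Bh}(\mu,\nu):=-\ln\int\sqrt{d\mu\,d\nu}$. The following lemma connects both to distillation. For classifiers $f$ and $g$, write $\mathrm{err}$ for the test error and $\Phi_\nu(f,g):=\nu(f\neq g)$ for the distillation distance.

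**Lemma 1.1.** *Let $\mu,\nu$ be distributions on $\mathbb R^d$ and let $\delta\in(0,1)$. Then $2\,\mathrm{Bh}(\mu,\nu)\le\mathrm{KL}(\mu\|\nu)$, and*
$$
2\,\mathrm{Bh}(\mu,\nu)+2\ln(1-\delta)\ \le\ \ln\rho_\delta(\mu\|\nu)\ \le\ \frac{\mathrm{KL}(\mu\|\nu)+1}{\delta}.
$$
*If the inputs have distribution $\mu$, then all classifiers $f,g$ satisfy*
$$
\mathrm{err}(f)\le\mathrm{err}(g)+\rho_\delta(\mu\|\nu)\,\Phi_\nu(f,g)+\delta .
$$
*Conversely, suppose $\mu$ has a density and $g$ gives the true labels. Then for any finite training set, some $f$ agrees with $g$ on that set and satisfies $\Phi_\nu(f,g)\le e^{-\mathrm{Bh}(\mu,\nu)}$ and $\mathrm{err}(f)\ge1-e^{-\mathrm{Bh}(\mu,\nu)}$.*

The term $\Phi_\nu$ can be estimated by sampling from $\nu$, and $\mathrm{err}(g)$ by any generalization bound for $g$. Thus the density ratio is the price of transferring a bound to an unrestricted $f$. The softmax distance of Hsu et al. can be handled identically, since $\mathbb E_\mu h\le\rho_\delta\,\mathbb E_\nu h+\delta$ whenever $0\le h\le1$.

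### 1.2 Concrete rates for log-concave distributions

A distribution is *log-concave* if it has a density $e^{-V}$ with $V:\mathbb R^d\to\mathbb R\cup\{\infty\}$ convex. The main result makes no further assumption on smoothness, support, mean, or covariance.

**Theorem 1.2.** *There are universal constants $c,C,d_0>0$ such that the following hold whenever $d\ge d_0$ and $d^4\le n\le e^{cd}$.*

1. *There is an augmentation scheme such that, for every log-concave $\mu$, with probability at least $0.9$,*
$$\mathrm{KL}(\mu\|\nu_n)\le\frac{C\,d\ln^7d}{\ln n}.$$
2. *For every augmentation scheme there is a uniform distribution $\mu$ on a convex body such that, with probability at least $0.9$,*
$$\mathrm{Bh}(\mu,\nu_n)\ge\frac{c\,d}{\ln n}.$$

Smoothness changes the answer. Let $\mathcal P_\kappa$ denote the densities $e^{-V}$ for which $\nabla V$ is Lipschitz and $A\preceq\nabla^2V\preceq\kappa A$ almost everywhere, for some unknown positive definite matrix $A$. This is the usual well-conditioned class from the theory of sampling.

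**Theorem 1.3.** *For each $\kappa>1$ there are $c,C,d_0>0$, depending only on $\kappa$, such that the following hold whenever $d\ge d_0$ and $d^4\le n\le\exp(d^{0.9})$.*

1. *There is an augmentation scheme such that, for every $\mu\in\mathcal P_\kappa$, with probability at least $0.9$,*
$$\mathrm{KL}(\mu\|\nu_n)\le C\,d\Big(\frac{\ln d}{\ln n}\Big)^2.$$
2. *For every augmentation scheme there is $\mu\in\mathcal P_\kappa$ such that, with probability at least $0.9$,*
$$\mathrm{Bh}(\mu,\nu_n)\ge c\,d\Big(\frac{\ln d}{\ln n}\Big)^2.$$

Both results are statistical: the schemes aggregate over large finite families and are not computationally efficient. The exponent $7$ in Theorem 1.2 has not been optimized.

### 1.3 A compression approach to augmentation

Call a log-concave distribution *normalized* if its mean has norm at most $1$ and its covariance lies between $I/2$ and $2I$. The next theorem shows that such a distribution has a short approximate description.

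**Theorem 1.4.** *Let $d\ge d_0$ and an integer $k\ge1$ be given.*

1. *There is a set $\mathcal Q$ of densities with $\ln|\mathcal Q|\le Cd^{2k}$ such that every normalized log-concave $\mu$ satisfies*
$$\min_{\nu\in\mathcal Q}\mathrm{KL}(\mu\|\nu)\le C\Big(1+\frac{d\ln^6d}{k}\Big).$$
2. *There is a set $\mathcal Q$ of densities with $\ln|\mathcal Q|\le C_\kappa d^{2k}$ such that every normalized $\mu\in\mathcal P_\kappa$ satisfies*
$$\min_{\nu\in\mathcal Q}\mathrm{KL}(\mu\|\nu)\le\frac{C_\kappa d}{k^2}.$$

The direction of the divergence matters. For a convex body, part 1 requires a simple distribution which covers almost all of the body. Finding a large simple subset of the body would not suffice.

### 1.4 Additional notation

The letters $c,C$ denote positive constants which may change between lines, and $d$ is always sufficiently large. Euclidean, Frobenius, and spectral norms are $|\cdot|$, $\|\cdot\|_{\mathrm F}$, and $\|\cdot\|_2$. Differential entropy is $\mathrm{ent}$, and $W_2$ is the quadratic Wasserstein distance.

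Let $\gamma$ be the standard Gaussian measure and let $G\sim\gamma$. The $L^2(\gamma)$ norm is $\|\cdot\|_\gamma$, with Euclidean or Frobenius norms inside. Let $\Pi_k$ be the orthogonal projection onto polynomials of degree less than $k$, and let $P_sF(x):=\mathbb EF(e^{-s}x+\sqrt{1-e^{-2s}}\,G)$. The Hermite expansion gives
$$
\|F-\Pi_kF\|_\gamma^2\le\frac{\|\nabla F\|_\gamma^2}{k},
\qquad
\|P_sF\|_\gamma\le\|\Pi_kF\|_\gamma+e^{-sk}\|F\|_\gamma. \tag{1}
$$

A density $e^{-V}$ is *regular* if $V\in C^\infty$ and $aI\preceq\nabla^2V\preceq bI$ for some $0<a\le b<\infty$. Its *Brenier map* $T$ is the gradient of a convex function for which $T(G)$ has density $e^{-V}$. Write $H:=\nabla T$, a symmetric positive definite matrix field.

Finally, $X\prec_\eta Y$ means that $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)+\eta$ for every convex $1$-Lipschitz $\varphi$. Errors add when this relation is chained, and it holds whenever some coupling has $\mathbb E|X-Y|\le\eta$.

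## 2 Illustrative consequences

The table lists the optimal KL divergence at several sample sizes. Its top left entry combines the Gaussian fit with the lower bound of Theorem 1.3.

| Samples $n$ | All log-concave | Well-conditioned |
|---|---|---|
| $d^a$, fixed $a\ge4$ | $\Theta_a(d)$ | $\Theta(d/a^2)$ |
| $\exp(d^\alpha)$, fixed $0<\alpha<1/2$ | $d^{1-\alpha+o(1)}$ | $\Theta(d^{1-2\alpha}\ln^2d)$ |
| $\exp(\sqrt d\ln d)$ | $d^{1/2+o(1)}$ | $\Theta(1)$ |

**Bounded ratios and learning.** The condition $\rho_\delta(\mu\|\nu)\le1$ says that the total variation distance is at most $\delta$. The following threshold therefore applies both to augmentation and to density estimation.

**Corollary 2.1.** *Fix $\kappa>1$, $\delta\in(0,1)$, and $\rho\ge1$. The least $n$ at which some scheme guarantees $\rho_\delta(\mu\|\nu_n)\le\rho$ with probability $0.9$, for every $\mu\in\mathcal P_\kappa$, is $\exp(\Theta(\sqrt d\ln d))$.*

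*Proof.* If $\ln n$ is a large multiple of $\sqrt d\ln d$, Theorem 1.3 gives $\mathrm{KL}\le2\delta^2$, and Pinsker's inequality applies. If $\ln n$ is a small multiple, Theorem 1.3 and Lemma 1.1 give $\rho_\delta>\rho$. Smaller $n$ also fail, since a scheme may ignore samples. ∎

**Volumes from random points.** Eldan (2011) proved that polynomially many random points cannot determine the volume of a convex body $K$ to a constant factor. In contrast, for fixed $\epsilon>0$, the next result determines $\mathrm{vol}(K)^{1/d}$ to a factor $1+\epsilon$ from $\exp(O(\epsilon^{-1}\ln^7d))$ points.

**Corollary 2.2.** *In the setting of Theorem 1.2, let $x_1,\dots,x_{n+1}$ be iid uniform on $K$, and let $q$ be the density of $\nu_n$. With probability at least $0.8$, the number $1/q(x_{n+1})$ is within a factor $\exp(Cd\ln^7d/\ln n)$ of $\mathrm{vol}(K)$.*

*Proof.* With $p$ the uniform density on $K$, Appendix A gives $\mathbb E_\mu|\ln(p/q)|\le\mathrm{KL}(\mu\|\nu_n)+2$. Apply Markov's inequality. ∎

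**Classification.** If each of $m$ classes has a log-concave input distribution $\mu_y$, one can augment each class separately and mix the results uniformly. By the chain rule, the mixture satisfies $\mathrm{KL}(\mu\|\nu)\le\max_y\mathrm{KL}(\mu_y\|\nu_y)+\ln m$.

## 3 Analysis overview and sketch of proofs

The augmentation schemes whiten the data and then aggregate the densities of Theorem 1.4 by the method of Yang and Barron (1999). The work lies in Theorem 1.4. Its proof groups distributions according to the low-degree Hermite coefficients of their Brenier maps. This places every distribution in the same space $L^2(\gamma)$, so no approximation theory under the unknown $\mu$ is needed.

### 3.1 Compressing general log-concave distributions

The first step shows that Brenier maps have small Jacobians on nearly all of Gaussian space.

**Lemma 3.1.** *Let $\mu$ be regular, and suppose $\mathrm{Var}_\mu(f)\le\psi^2\,\mathbb E_\mu|\nabla f|^2$ for all smooth $f$. Then $\mathbb EH(G)\succeq\mathrm{Cov}(\mu)/\psi$, and every integer $p\ge1$ satisfies*
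$$\mathbb E\,\mathrm{tr}\,H(G)^p\le d\,p!\,\psi^p .$$

For bounded covariance one may take $\psi=O(\sqrt{\ln d})$ (Klartag, 2023). Hence $\|H\|_2=O(\ln^{3/2}d)$ with high probability, regardless of the regularity constants of $\mu$.

**Lemma 3.2.** *There are $\Lambda=\Theta(\ln^{3/2}d)$ and $\beta=\Theta(\ln^{-3}d)$ such that every regular $\mu$ with $I/3\preceq\mathrm{Cov}(\mu)\preceq3I$ satisfies*
$$
T(G)\prec_{2/d}P_\epsilon T(G)+\Lambda\epsilon G\quad\text{for }0\le\epsilon\le2\ln d,
\qquad\text{and}\qquad
\beta G\prec_{d^{-4}}T(G)-\mathbb ET(G).
$$

The first relation is the key. Applying $P_\epsilon$ to a Lipschitz map can move each coordinate by about $\sqrt\epsilon$. For a Brenier map, however, the effect on convex functions is undone by a correction of order $\epsilon$. The reason is that $0\preceq H\preceq\Lambda I$ implies $H^2\preceq\Lambda H$.

By (1), coefficients of degree $O(\epsilon^{-1}\ln d)$ determine $P_\epsilon T$ almost exactly. If two distributions share these coefficients, Lemma 3.2 shows that each is dominated, in convex order, by a slight dilation of the other. Negative log-densities are convex, so this domination bounds the KL divergence.

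### 3.2 Compressing well-conditioned distributions

Here the description of $\mu$ also includes the coefficients of $\nabla V\circ T$. For two distributions with the same description, let $w$ and $z$ be the differences of the maps $T$ and $\nabla V\circ T$, respectively. Lipschitz continuity and (1) give $\|z\|_\gamma^2=O(d/k)$.

An integration by parts shows $\|\nabla w\|_\gamma^2=O(\|z\|_\gamma\|w\|_\gamma)$. A second use of (1) then gives $\|w\|_\gamma^2=O(d/k^3)$. The KL divergence is at most $\|z\|_\gamma\|w\|_\gamma+O(\|w\|_\gamma^2)$, which is $O(d/k^2)$.

### 3.3 Lower bounds

A single $\nu_n$ can cover many mutually distant distributions, so the lower bounds use a list version of Fano's inequality. For Theorem 1.2, the hard instances are products of balls of dimension $\Theta(\ln n)$ with random caps removed. For Theorem 1.3, they are Gaussians tilted by a random field whose Hermite degree is about $\ln n/\ln d$.

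Several ingredients have precedents. The Hessian metric and differentiated Monge–Ampère equation behind Lemma 3.1 are from Kolesnikov (2014) and Klartag and Kolesnikov (2015). A related second-moment argument for moment maps appears in Chen and Klartag (2026). The second relation in Lemma 3.2 is a version of a comparison of Bizeul and Klartag (2025b), and its martingale proof follows the approach of Eldan and Lehec (2014). Hermite truncation was used to learn convex sets under a known Gaussian by Klivans et al. (2008), and Lipschitz functions by Bizeul and Klartag (2025a). Random caps go back to Nazarov (2003), and the lower bound in Theorem 1.2 amplifies an exponential lower bound of the kind proved by Kur et al. (2019).

## References

- D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.
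- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- M. Bazinet, V. Zantedeschi, P. Germain. Bound to disagree: generalization bounds via certifiable surrogates. arXiv:2602.23128, 2026.
- P. Bizeul, B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. Preprint, 2025a.
- P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint, 2025b.
- S. Bobkov, M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inf. Theory*, 2011.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- Y. Chen, B. Klartag. Digesting the proof of the sharp thin-shell inequality. Preprint, 2026.
- D. Cordero-Erausquin, A. Figalli. Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.*, 2019.
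- I. Diakonikolas, D. Kane, A. Stewart. Learning multivariate log-concave distributions. *COLT*, 2017.
- R. Eldan. A polynomial number of random points does not determine the volume of a convex body. *Discrete Comput. Geom.*, 2011.
- R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.
- N. Goyal, L. Rademacher. Learning convex bodies is hard. *COLT*, 2009.
- D. Hsu, Z. Ji, M. Telgarsky, L. Wang. Generalization bounds via distillation. *ICLR*, 2021.
- A. Kim, R. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 2016.
- B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
- B. Klartag, A. Kolesnikov. Eigenvalue distribution of optimal transportation. *Anal. PDE*, 2015.
- B. Klartag,J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.
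- A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.
- A. Kolesnikov. Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures. *Discrete Contin. Dyn. Syst.*, 2014.
- G. Kur, Y. Dagan, A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315, 2019.
- B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

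## A Proofs for Section 1.1, and the augmentation scheme

**Proof of Lemma 1.1.** Let $p,q$ be the densities of $\mu,\nu$ with respect to $\mu+\nu$. Jensen's inequality gives $2\,\mathrm{Bh}\le\mathrm{KL}$.

Since $\mathbb E_\mu(\ln(q/p))_+\le\mathbb E_\mu(q/p)\le1$, we have $\mathbb E_\mu(\ln(p/q))_+\le\mathrm{KL}+1$. By Markov's inequality, $\ln(p/q)\le(\mathrm{KL}+1)/\delta$ outside a set of $\mu$-measure at most $\delta$. This proves the upper bound on $\rho_\delta$. If $\rho$ is feasible in the definition of $\rho_\delta$, testing the set $\{p>\rho q\}$ gives
$$1-\delta\le\int\min\{p,\rho q\}\le\sqrt\rho\,e^{-\mathrm{Bh}},$$
which proves the lower bound.

The distillation bound follows by testing $\{f\ne g\}$. For the converse, let $A$ be $\{p>q\}$ with the training inputs removed. Then $\nu(A)+\mu(A^c)\le\int\min\{p,q\}\le e^{-\mathrm{Bh}}$. Let $f$ differ from $g$ exactly on $A$. ∎

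**Proof of the upper bounds in Theorems 1.2 and 1.3, given Theorem 1.4.** Whiten using the empirical mean and covariance of the first $\lfloor n/2\rfloor$ samples. In coordinates where $\mu$ has mean zero and identity covariance, its coordinates have bounded fourth moments. The empirical mean and covariance thus have expected squared errors $O(d/n)$ and $O(d^2/n)$. Hence the whitened distribution is normalized with probability at least $0.95$. Condition on this event. Both classes and the KL divergence are affine-invariant.

Take $\mathcal Q$ from Theorem 1.4 with $k:=\lfloor\ln n/(4\ln d)\rfloor$, so that $\ln|\mathcal Q|=O(\sqrt n)$. Let $N\ge n/2$ be the number of remaining samples. Put the uniform prior on $\mathcal Q$, and let $\nu^{(t)}$ be the posterior mean density after $t$ of these samples. Output $\nu_n:=\frac1N\sum_{t<N}\nu^{(t)}$. By convexity and the chain rule,
$$
\mathbb E\,\mathrm{KL}(\mu\|\nu_n)
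\le\frac1N\mathrm{KL}\Big(\mu^{\otimes N}\,\Big\|\,\frac1{|\mathcal Q|}\sum_{\nu\in\mathcal Q}\nu^{\otimes N}\Big)
\le\min_{\nu\in\mathcal Q}\mathrm{KL}(\mu\|\nu)+\frac{\ln|\mathcal Q|}N .
$$
The last term is $O(n^{-1/2})$, and $k\ge\ln n/(8\ln d)$. Markov's inequality at level $0.05$ finishes both proofs. ∎

## B Transport tools

The following published results are used below.

- **(F1)** If $\mu$ is regular with constants $a,b$, then $T$ is a $C^\infty$ diffeomorphism and $b^{-1/2}I\preceq H\preceq a^{-1/2}I$. The bounds are the contraction theorem of Caffarelli (2000), applied to $T$ and $T^{-1}$. For smoothness, see Cordero-Erausquin and Figalli (2019).
- **(F2)** Every log-concave $\mu$ satisfies $\mathrm{Var}_\mu(f)\le C\ln d\,\|\mathrm{Cov}(\mu)\|_2\,\mathbb E_\mu|\nabla f|^2$ (Klartag, 2023).
- **(F3)** A log-concave density $p$ with mean zero and identity covariance satisfies $p(x)\ge e^{-Cd}\sup p$ for $|x|\le1/9$ (Lovász and Vempala, 2007, Theorem 5.14).

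Functions of $x$ inside an unmarked expectation are evaluated at $G$. Integrating by parts under $\mu$, every Lipschitz vector field $w$ satisfies
$$
\mathbb E\langle\nabla V\circ T,w\rangle=\mathbb E_\mu\,\mathrm{div}(w\circ T^{-1})=\mathbb E\,\mathrm{tr}(H^{-1}\nabla w). \tag{2}
$$

**Proof of Lemma 3.1.** Define
$$\mathcal Lf:=\mathrm{tr}(H^{-1}\nabla^2f)-\langle\nabla V\circ T,\nabla f\rangle.$$
Applying (2) to $w=h\nabla f$, with $h\in C_c^\infty$, gives $\mathbb E[h\,\mathcal Lf]=-\mathbb E\langle H^{-1}\nabla f,\nabla h\rangle$.

*Step 1: a spectral gap.* Let $f\in C_c^\infty$ and $u:=H^{-1}\nabla f$. The preceding identity says that $\mathcal Lf=\mathrm{div}\,u-\langle x,u\rangle$. Gaussian integration by parts therefore gives
$$\mathbb E(\mathcal Lf)^2=\mathbb E|u|^2+\mathbb E\,\mathrm{tr}\big((\nabla u)^2\big).$$
Write $f=\tilde f\circ T$. Then $u=\nabla\tilde f\circ T$ and $\nabla u=(\nabla^2\tilde f\circ T)H$, so
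$$\mathrm{tr}\big((\nabla u)^2\big)=\|H^{1/2}(\nabla^2\tilde f\circ T)H^{1/2}\|_{\mathrm F}^2\ge0.$$
Consequently $\mathbb E(\mathcal Lf)^2\ge\mathbb E_\mu|\nabla\tilde f|^2\ge\psi^{-2}\mathrm{Var}(f)$.

By (F1), the Riemannian metric $H$ is complete. Hence $\mathcal L$ is essentially self-adjoint on $C_c^\infty$ (Bakry et al., 2014, Section 3.2), and the last inequality extends to its whole domain. Since $-\mathcal L$ is nonnegative, its spectrum on mean-zero functions lies in $[1/\psi,\infty)$. Thus, whenever $f,\nabla f\in L^2(\gamma)$,
$$
\mathrm{Var}(f)\le\psi\,\mathbb E\langle H^{-1}\nabla f,\nabla f\rangle. \tag{3}
$$
Taking $f=\langle e,T\rangle$ gives $\mathrm{Cov}(\mu)\preceq\psi\,\mathbb EH$. Moreover, a unit vector $e$ satisfies
$$e^\top(\mathbb EH)e=\mathrm{Cov}(\langle e,G\rangle,\langle e,T\rangle)\le\psi,$$
so $\mathbb EH\preceq\psi I$. This also proves the case $p=1$.

*Step 2: an energy estimate.* The change of variables formula reads $\ln\det H=V\circ T-|x|^2/2+\text{const}$. Differentiating twice, with $\mathcal L$ acting entrywise, gives
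$$
\mathcal LH=-I+H(\nabla^2V\circ T)H+\big[\mathrm{tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH)\big]_{ij}\succeq-I,
$$
since the final matrix is a Gram matrix.

Fix $p\ge2$, and put $m_p:=\mathbb E\,\mathrm{tr}H^p$ and $D_a:=\sum_b(H^{-1/2})_{ab}\partial_b$. At each point, write matrices in an eigenbasis of $H$, with eigenvalues $\lambda_i$. Define
$$
Q:=\sum_{a,i,j}\frac{\lambda_i^{p-1}-\lambda_j^{p-1}}{\lambda_i-\lambda_j}\,(D_aH)_{ij}^2,
$$
interpreting the quotient as a derivative when $\lambda_i=\lambda_j$. The chain rule gives
$$\tfrac1p\,\mathcal L\,\mathrm{tr}H^p=\mathrm{tr}(H^{p-1}\mathcal LH)+Q\ge Q-\mathrm{tr}H^{p-1}.$$
Take cutoffs $\chi_R\in C_c^\infty$ with $0\le\chi_R\uparrow1$ and $|\nabla\chi_R|\le1/R$. By (F1), $|\nabla\mathrm{tr}H^p|^2$ is at most a constant multiple of $Q$. Multiplying by $\chi_R^2$ and integrating by parts yields
$$\mathbb E\chi_R^2Q\le m_{p-1}+\frac{C_{\mu,p}}R\big(\mathbb E\chi_R^2Q\big)^{1/2}.$$
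Letting $R\to\infty$ shows $\mathbb EQ\le m_{p-1}$.

*Step 3: a recursion.* Let $F:=H^{p/2}$ and $\bar F:=\mathbb EF$. For $s,t>0$, Cauchy–Schwarz on the interval between them gives
$$
\Big(\frac{s^{p/2}-t^{p/2}}{s-t}\Big)^2\le\frac{p^2}{4(p-1)}\cdot\frac{s^{p-1}-t^{p-1}}{s-t}.
$$
The entries of $D_aF$ are those of $D_aH$ multiplied by divided differences of $t^{p/2}$. Therefore $\sum_a\|D_aF\|_{\mathrm F}^2\le pQ/2$. Applying (3) to every entry of $F$ in the standard basis gives
$$m_p\le\|\bar F\|_{\mathrm F}^2+\tfrac p2\,\psi\,m_{p-1}.$$
For the first term,
$$
\|\bar F\|_{\mathrm F}^2=\mathbb E\langle H^{1/2}\bar F,H^{-1/2}F\rangle\le\big(\psi\|\bar F\|_{\mathrm F}^2\big)^{1/2}m_{p-1}^{1/2},
$$
so $\|\bar F\|_{\mathrm F}^2\le\psi m_{p-1}$. Altogether $m_p\le p\,\psi\,m_{p-1}$, and induction completes the proof. ∎

**Proof of Lemma 3.2.** By (F2), take $\psi=C\sqrt{\ln d}\ge1$. Set $q:=\lceil5\ln d\rceil$ and $\Lambda:=2eq\psi$. Lemma 3.1 gives
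$$
\mathbb E\,\mathrm{tr}H^{2q}\le d^{-9}\Lambda^{2q}. \tag{4}
$$

*First relation.* Let $\varphi$ be convex and $1$-Lipschitz, and let $\tilde\varphi(x):=\mathbb E\varphi(x+d^{-3/2}G)$. Then $\varphi\le\tilde\varphi\le\varphi+1/d$ and $0\preceq\nabla^2\tilde\varphi\preceq d^{3/2}I$. Define
$$U_s(x):=P_sT(x)+\Lambda sx,\qquad H_s:=\nabla P_sT=e^{-s}P_sH.$$
We have $\partial_sU_s=(\Delta-x\cdot\nabla)P_sT+\Lambda x$ and $\nabla U_s=H_s+\Lambda sI$. Gaussian integration by parts gives
$$
\frac d{ds}\mathbb E\tilde\varphi(U_s)=\mathbb E\,\mathrm{tr}\Big[\nabla^2\tilde\varphi(U_s)\,(H_s+\Lambda sI)(\Lambda I-H_s)\Big].
$$
The last two factors commute. Their product has a negative eigenvalue only for an eigenvalue $\lambda>\Lambda$ of $H_s$, and its magnitude is then at most $(1+s)\lambda^{2q}\Lambda^{2-2q}$. By Jensen's inequality, (4) also holds for $H_s$. The derivative is therefore at least $-(1+s)\Lambda^2d^{3/2-9}$. Integrating over $[0,\epsilon]$ loses at most $1/d$, and returning to $\varphi$ loses another $1/d$.

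*Second relation.* Let $(B_t)$ be a standard Brownian motion with filtration $(\mathcal F_t)$. Put $M_t:=\mathbb E[H(B_1)\mid\mathcal F_t]$ and $N_t:=M_t-M_0$. By Itô's formula,
$$
\mathbb E[T(B_1)\mid\mathcal F_t]-\mathbb ET=\int_0^tM_s\,dB_s. \tag{5}
$$
With $b:=1/(6\psi)$, Lemma 3.1 gives $M_0\succeq2bI$. Set $t_0:=b^2/(4q\Lambda^2)\le1/2$ and $\beta:=b\sqrt{t_0}$.

We have $dN_t=\sum_aS_a\,dB_t^a$, where $S_a=\mathbb E[H(B_1)(B_1-B_t)_a\mid\mathcal F_t]/(1-t)$. For $t\le1/2$, Bessel's inequality gives $\sum_aS_a^2\preceq2\,\mathbb E[H(B_1)^2\mid\mathcal F_t]$.

Let $y(t):=\mathbb E\,\mathrm{tr}N_t^{2q}$. Symmetric matrices satisfy $\mathrm{tr}(N^iSN^jS)\le\mathrm{tr}(N^{i+j}S^2)$ when $i+j$ is even. Itô's formula, followed by the Hölder and Jensen inequalities for traces, then gives
$$
y'\le q(2q-1)\,\mathbb E\,\mathrm{tr}\Big(N_t^{2q-2}\sum_aS_a^2\Big)\le4q^2\,y^{1-1/q}\big(\mathbb E\,\mathrm{tr}H^{2q}\big)^{1/q}.
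$$
Hence $y(t)\le(4qt\Lambda^2)^qd^{-9}\le b^{2q}d^{-9}$ for $t\le t_0$.

Define $\tilde M_t:=M_t$ if $\|N_t\|_2\le b$, and $\tilde M_t:=M_0$ otherwise. Then $\tilde M_t\succeq bI$, and
$$\mathbb E\|M_t-\tilde M_t\|_{\mathrm F}^2\le d\,b^{2-2q}y(t)\le d^{-8}.$$
Let $Y_t:=\int_0^t\tilde M_s\,dB_s$. The Itô isometry, (5), and Jensen's inequality give $Y_{t_0}\prec_{d^{-4}}T(G)-\mathbb ET$.

It remains to show $\beta G\prec_0Y_{t_0}$. For convex Lipschitz $\varphi$, the function $v(t,x):=\mathbb E\varphi(x+b\sqrt{t_0-t}\,G)$ is convex in $x$. The process $v(t,Y_t)$ has drift $\frac12\mathrm{tr}[\nabla^2v\,(\tilde M_t^2-b^2I)]\ge0$. Thus $\mathbb E\varphi(\beta G)=v(0,0)\le\mathbb E\varphi(Y_{t_0})$. ∎

## C Proof of the compression theorem, Theorem 1.4

The relation $\prec_\eta$ concerns Lipschitz functions, so the first task is to regularize the potential.

**Lemma C.1.** *Let $e^{-V}$ be a log-concave density with mean zero and covariance at least $I/2$. There is a convex $Cd$-Lipschitz function $U\le V$ with $\int e^{-U}\le C$.*

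*Proof.* By (F3), $V\le\inf V+C_0d$ on the ball of radius $1/13$. If $|x-y|\le r/13$, then $x/(1+r)$ is a convex combination of $y$ and $(x-y)/r$, whence
$$V\big(x/(1+r)\big)\le V(y)+C_0dr.$$
Let $L:=13(C_0+2)d$ and $U(x):=\inf_y\{V(y)+L|x-y|\}$. This function is convex, $L$-Lipschitz, and at most $V$. Given $x,y$, choose an integer $j\ge1$ with $j-1\le13d|x-y|\le j$. Taking $r=j/d$ gives
$$V(y)+L|x-y|\ge V\big(x/(1+j/d)\big)+2j-C_0-2.$$
Therefore $\int e^{-U}\le e^{C_0+2}\sum_{j\ge1}e^{-2j}(1+j/d)^d\le C$. ∎

**Proof of Theorem 1.4, part 1.** To each normalized $\mu$, assign a regular distribution with the same mean, covariance between $I/3$ and $3I$, and $W_2$ distance at most $d^{-4}$ from $\mu$. One is obtained by convolving with a narrow Gaussian, multiplying by a wide Gaussian, and recentering. Let $T$ be its Brenier map, so $\|T\|_\gamma\le2\sqrt d$.

The polynomial $\Pi_kT$ lies in a space of dimension at most $d(d+1)^{k-1}$. By the volumetric covering bound, the normalized distributions split into at most $\exp(Cd^{2k})$ cells, within each of which $\|\Pi_k(T-T')\|_\gamma\le1/d$. Set
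$$\epsilon:=\frac{2\ln d}k,\qquad\lambda:=\frac{\Lambda\epsilon}\beta\le\frac{C\ln^6d}k.$$

Consider $\mu,\mu'$ in one cell, with $X\sim\mu$ and $X'\sim\mu'$. By (1), $\|P_\epsilon(T-T')\|_\gamma\le2/d$. Translate both distributions so that $\mathbb EX'=0$. The first relation in Lemma 3.2 gives
$$T(G)\prec_{4/d}P_\epsilon T'(G)+\lambda\beta G.$$
The right side is a convex combination of $(1+\lambda)P_\epsilon T'(G)$ and $(1+\lambda)\beta G$. Compare the first with $(1+\lambda)T'(G)$ using Jensen's inequality, and the second using the second relation in Lemma 3.2. Including the approximation errors, we obtain
$$
X\prec_{5/d}(1+\lambda)X'. \tag{6}
$$

Apply Lemma C.1 to $\mu'$, and let $\nu[\mu']$ be the density proportional to $\exp(-U(x/(1+\lambda)))$. After undoing the translation, this density depends only on $\mu'$. Its normalizing constant is at most $C(1+\lambda)^d$. Since $U$ is convex and $Cd$-Lipschitz, (6) yields
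$$
-\mathbb E\ln\nu[\mu'](X)\le\mathbb EU(X')+\lambda d+C\le\mathrm{ent}(\mu')+\lambda d+C. \tag{7}
$$
Now exchange $\mu$ and $\mu'$ in (7). Cross-entropy is at least entropy, so $\mathrm{ent}(\mu')\le\mathrm{ent}(\mu)+\lambda d+C$. Substituting this into (7) gives
$$\mathrm{KL}(\mu\|\nu[\mu'])\le2\lambda d+C.$$
Let $\mathcal Q$ contain $\nu[\mu']$ for one representative $\mu'$ of each cell. ∎

**Proof of Theorem 1.4, part 2.** Constants in this proof depend on $\kappa$. If $A\preceq\nabla^2V\preceq\kappa A$, the Cramér–Rao and Brascamp–Lieb inequalities give $(\kappa A)^{-1}\preceq\mathrm{Cov}(\mu)\preceq A^{-1}$. A normalized member of $\mathcal P_\kappa$ thus satisfies
$$K^{-1}I\preceq\nabla^2V\preceq KI,\qquad K:=2\kappa.$$
Mollifying $V$ preserves these bounds and converges uniformly to $V$. Since $\mathcal Q$ will be finite, it suffices to cover smooth densities with these Hessian bounds and with mean of norm at most $2$.

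By (F1), the map $F:=(T,\nabla V\circ T)$ is $C$-Lipschitz. Its mean has norm at most $2$, so $\|F\|_\gamma+\|\nabla F\|_\gamma\le C\sqrt d$. Partition the class into cells on which $\|\Pi_k(F-F')\|_\gamma\le k^{-3/2}$. The logarithm of the number of cells can be taken to be at most $2d(d+1)^{k-1}\ln(Cdk^2)\le Cd^{2k}$.

For $\mu,\mu'$ in one cell, set $w:=T-T'$ and $z:=\nabla V'\circ T'-\nabla V\circ T$. By (1), $\|z\|_\gamma\le C\sqrt{d/k}$. Applying (2) to each distribution, and then (F1), gives
$$
\mathbb E\langle z,w\rangle
=\mathbb E\,\mathrm{tr}\big[(H'^{-1}-H^{-1})(H-H')\big]
=\mathbb E\big\|H'^{-1/2}(H-H')H^{-1/2}\big\|_{\mathrm F}^2
\ge\frac{\|\nabla w\|_\gamma^2}K.
$$
Another use of (1) gives $\|w\|_\gamma^2\le k^{-3}+K\|z\|_\gamma\|w\|_\gamma/k$. Hence
$$\|w\|_\gamma\le k^{-3/2}+K\|z\|_\gamma/k\le C\sqrt{d/k^3}.$$
Finally, expanding $V'$ around $T'$ and $V$ around $T$,
$$
\begin{aligned}
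\mathrm{KL}(\mu\|\mu')+\mathrm{KL}(\mu'\|\mu)
&=\mathbb E\big[V'(T)-V'(T')\big]+\mathbb E\big[V(T')-V(T)\big]\\
&\le\mathbb E\langle z,w\rangle+K\|w\|_\gamma^2\le Cd/k^2.
\end{aligned}
$$
Let $\mathcal Q$ contain one member of each cell. ∎

## D Proofs of the lower bounds in Section 1.2

Both proofs construct a packing and apply the following lemma.

**Lemma D.1.** *Let $1/d\le r\le d$ and $\ln M\ge50nd$. Suppose densities $\mu_1,\dots,\mu_M$ satisfy $\mathrm{Bh}(\mu_i,\mu_j)\ge r$ for $i\ne j$, and $\mathrm{KL}(\mu_i\|\mu_0)\le d$ for some $\mu_0$ and all $i$. Then for every scheme there is an $i$ such that, on samples from $\mu_i$, we have $\mathrm{Bh}(\mu_i,\nu_n)\ge r/4$ with probability at least $0.9$.*

*Proof.* Given $\nu$, list the indices with $\mathrm{Bh}(\mu_i,\nu)<r/4$, and suppose there are $m\ge1$ of them. Cauchy–Schwarz, applied to the sum of their square-root densities, gives $m^2e^{-r/2}\le m+m^2e^{-r}$. Thus $m\le2e^r/r\le e^{3d}$.

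Draw the true index uniformly. Its mutual information with the sample is at most $nd$. An independent uniform index would belong to the list of $\nu_n$ with probability at most $e^{3d}/M$. By data processing, the true index belongs to it with probability at most $(nd+\ln2)/(\ln M-3d)\le0.1$. ∎

**Proof of Theorem 1.2, part 2.** Let $b:=\lceil32\ln n\rceil$, which is at most $d$ when the constant $c$ is small. Let $\mathbb B$ be the unit ball of $\mathbb R^b$, and normalize its volume to $1$. For $u$ uniform on the unit sphere, let $p:=\Pr[u_1>1/2]\le e^{-b/8}$. Draw $N:=\lfloor1/(2p)\rfloor$ independent copies $u^{(j)}$, and define
$$K:=\{x\in\mathbb B:\ \langle u^{(j)},x\rangle\le1/2\ \text{ for all }j\le N\}.$$
Each $x\in\mathbb B$ lies in $K$ with probability at least $1/2$.

The density of $u_1$ is proportional to $(1-t^2)^{(b-3)/2}$, which changes by a bounded factor on $[1/2,1/2+2/b]$. Hence $\Pr[u_1>1/2+1/b]\ge cp$. It follows that each $x$ with $|x|\ge1-1/b$ is excluded from $K$ with probability bounded below. These points have volume at least $1/2$. Independent copies therefore satisfy $\mathbb E\,\mathrm{vol}(K\triangle K')\ge2c_1$ for a universal $c_1>0$.

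Changing one normal changes $\mathrm{vol}(K)$ and $\mathrm{vol}(K\triangle K')$ by at most $2p$. McDiarmid's inequality and a union bound now give bodies $K_1,\dots,K_M$ with
$$\ln M\ge c/p\ge cn^4,\qquad\mathrm{vol}(K_i)\ge1/4,\qquad\mathrm{vol}(K_i\triangle K_j)\ge c_1\quad(i\ne j).$$
Their uniform densities $p_i$ satisfy $\int(\sqrt{p_i}-\sqrt{p_j})^2\ge c_1$, so their Bhattacharyya distances are at least $c_1/2$.

Let $\mu_i$ be uniform on the product of $\lfloor d/b\rfloor$ copies of $K_i$ and a unit cube in the remaining coordinates. Define $\mu_0$ in the same way from $\mathbb B$. Both divergences add over products, so $\mathrm{KL}(\mu_i\|\mu_0)\le d$ and $\mathrm{Bh}(\mu_i,\mu_j)\ge c_1\lfloor d/b\rfloor/2$. Apply Lemma D.1. ∎

The well-conditioned case needs many separated functions with globally bounded Hessians.

**Lemma D.2.** *Let $1\le k\le d/2$. There are at least $\frac12\exp\big((d/2k)^k/256\big)$ smooth functions $f_i$ on $\mathbb R^d$, with bounded third derivatives, such that*
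$$
\sup_x\|\nabla^2f_i(x)\|_2\le1,\qquad
\|\nabla f_i\|_\gamma\le C\sqrt{d/k},\qquad
\|\nabla(f_i-f_j)\|_\gamma\ge c\sqrt{d/k}\quad(i\neq j).
$$

*Proof.* Let $\tau:=8k/d$ and $\omega\sim N(0,\tau I)$. Let $h$ be the smooth centered Gaussian field with covariance $e^{-\tau|x-y|^2/2}=\mathbb Ee^{\mathrm i\langle\omega,x-y\rangle}$.

*Step 1: small balls.* Put $e_\omega:=(I-\Pi_k)e^{\mathrm i\langle\omega,\cdot\rangle}$. The Hermite generating function gives
$$
\langle e_\omega,e_{\omega'}\rangle_\gamma=e^{-(|\omega|^2+|\omega'|^2)/2}\sum_{j\ge k}\frac{\langle\omega,\omega'\rangle^j}{j!}.
$$
The absolute value of this expression is at most $|\cos\angle(\omega,\omega')|^k$. The covariance operator of $(I-\Pi_k)h$ is $\mathbb E[e_\omega\otimes\bar e_\omega]$, so its eigenvalues $\lambda_j$ satisfy
$$
\sum_j\lambda_j=\Pr\big[\mathrm{Poisson}(|\omega|^2)\ge k\big]\ge\tfrac14,
\qquad
\sum_j\lambda_j^2\le\mathbb E\cos^{2k}\angle(\omega,\omega')\le(2k/d)^k.
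$$
The first bound uses $\Pr[|\omega|^2\ge4k]\ge1/2$ and Chebyshev's inequality.

Independent standard Gaussians $\xi_j$ satisfy $\Pr[\sum\lambda_j(\xi_j^2-1)\le-2(t\sum\lambda_j^2)^{1/2}]\le e^{-t}$ (Laurent and Massart, 2000). Together with Anderson's inequality, this shows that every fixed $h'$ satisfies
$$
\Pr\Big[\|(I-\Pi_k)(h-h')\|_\gamma^2\le\tfrac18\Big]\le\exp\big(-(d/2k)^k/256\big). \tag{8}
$$

*Step 2: quadratic bounds at most points.* Define
$$R(x):=\sup_{v\ne0}\frac{|h(x+v)-h(x)-\langle\nabla h(x),v\rangle|}{|v|^2}.$$
We claim $\mathbb ER(x)\le C\tau\sqrt d$. By stationarity and scaling, it suffices to treat $x=0$ and $\tau=1$.

On $\{|u|=1,\ |v|\le1\}$, the process $u^\top\nabla^2h(v)u$ has bounded variance. Its squared increments are
$$
\mathbb E\big|\langle\omega,u\rangle^2e^{\mathrm i\langle\omega,v\rangle}-\langle\omega,u'\rangle^2e^{\mathrm i\langle\omega,v'\rangle}\big|^2\le C\big(|u-u'|^2+|v-v'|^2\big).
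$$
The Sudakov–Fernique inequality bounds its expected absolute supremum by $C\sqrt d$, which handles $|v|\le1$.

The Taylor remainder in the numerator of $R(0)$ has $L^2$ increments at most $2|v-v'|$. Its expected absolute supremum on $|v|\le2^{j+1}$ is therefore at most $C2^j\sqrt d$. Dividing by $4^j$ and summing over $j\ge0$ proves the claim.

Let $a:=Ak/\sqrt d$ for a large universal constant $A$, and call $x$ *tame* if $R(x)\le a$. We also have $\mathbb E|\nabla h(x)|^4\le3(8k)^2$. By Markov's inequality, with probability at least $1/2$,
$$
\gamma(\text{non-tame points})\le C/A
\qquad\text{and}\qquad
\int|\nabla h|^4\,d\gamma\le Ck^2. \tag{9}
$$
By (8), greedy selection yields the stated number of fields satisfying (9), with $\|(I-\Pi_k)(h_i-h_j)\|_\gamma^2>1/8$. Then (1) gives $\|\nabla(h_i-h_j)\|_\gamma\ge\sqrt{k/8}$.

*Step 3: repairing the other points.* This step uses the convex envelope formula of Azagra et al. (2018). For a selected $h$, define
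$$
\underline h(y):=\sup_{x\text{ tame}}\big\{h(x)+\langle\nabla h(x),y-x\rangle-a|y-x|^2\big\}.
$$
Define $\overline h$ likewise, with an infimum and $+a|y-x|^2$. Then $\underline h\le h\le\overline h$, the function $\underline h+a|\cdot|^2$ is convex, and $\overline h-a|\cdot|^2$ is concave.

Let $\tilde h+a|\cdot|^2$ be the convex envelope of $\overline h+a|\cdot|^2$, so that $\underline h\le\tilde h\le\overline h$. A convex envelope is the infimum of averages over mean-zero translations. Hence $\tilde h-a|\cdot|^2$ is still concave, and $\nabla\tilde h$ is $2a$-Lipschitz. At tame points, $\nabla\tilde h=\nabla h$.

By (9) and Hölder's inequality, the points non-tame for $h_i$ or $h_j$ contribute at most $CA^{-1/4}\sqrt k$ to $\|\nabla(h_i-h_j)\|_\gamma$. Fixing $A$ large gives $\|\nabla(\tilde h_i-\tilde h_j)\|_\gamma\ge\sqrt k/4$. Also, $|\nabla\tilde h_i|$ is $2a$-Lipschitz and has median at most $C\sqrt k$. Gaussian concentration gives $\|\nabla\tilde h_i\|_\gamma\le C\sqrt k$.

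Take $f_i$ to be $\tilde h_i/(2a)$ convolved with a sufficiently narrow Gaussian. ∎

**Proof of Theorem 1.3, part 2.** Apply Lemma D.2 with $k:=\lceil30\ln n/\ln d\rceil$. Then $2k\le d^{0.9}$ and $(d/2k)^k\ge n^3$, so there are at least $e^{50nd}$ functions. Fix a small $\theta\le1/2$ with $(1+\theta)/(1-\theta)\le\kappa$. Define $\mu_i\propto e^{-\theta f_i}\gamma$, which belongs to $\mathcal P_\kappa$.

Fix $i\ne j$. Put $u:=\theta(f_j-f_i)$, and let $\pi_t\propto e^{-\theta f_i-tu}\gamma$ for $t\in[0,1]$, with log-normalizer $Z(t)$. Then
$$
\mathrm{Bh}(\mu_i,\mu_j)=\frac{Z(0)+Z(1)}2-Z(1/2)\ge\frac18\min_tZ''(t)=\frac18\min_t\mathrm{Var}_{\pi_t}(u).
$$
The potential $V_t$ of $\pi_t$ has Hessian between $I/2$ and $2I$. The Talagrand and logarithmic Sobolev inequalities for $\pi_t$ (Bakry et al., 2014) give
$$W_2(\gamma,\pi_t)\le2\|\nabla(\theta f_i+tu)\|_\gamma\le C\theta\sqrt{d/k}.$$
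Let $S:=\mathbb E_{\pi_t}|\nabla u|^2$. Since $\nabla u$ is $2\theta$-Lipschitz, for small enough $\theta$ we have
$$\sqrt S\ge\|\nabla u\|_\gamma-2\theta\,W_2(\gamma,\pi_t)\ge c\,\theta\sqrt{d/k}.$$
Write $L_t:=\Delta-\nabla V_t\cdot\nabla$. Integration by parts gives $S=-\mathrm{Cov}_{\pi_t}(u,L_tu)$, and
$$
\mathbb E_{\pi_t}(L_tu)^2=\mathbb E_{\pi_t}\Big[\|\nabla^2u\|_{\mathrm F}^2+\langle\nabla^2V_t\nabla u,\nabla u\rangle\Big]\le4\theta^2d+2S.
$$
By Cauchy–Schwarz,
$$\mathrm{Var}_{\pi_t}(u)\ge\frac{S^2}{4\theta^2d+2S}\ge\frac{c\,\theta^2d}{k^2}.$$

Lastly, the Gaussian logarithmic Sobolev inequality gives
$$\mathrm{KL}(\mu_i\|\gamma)\le\tfrac12\theta^2\big(\|\nabla f_i\|_\gamma+W_2(\gamma,\mu_i)\big)^2\le d.$$
Lemma D.1 now applies with $r=c\,\theta^2d/k^2$, which lies in $[1/d,d]$ for large $d$ and has order $d(\ln d/\ln n)^2$. ∎
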